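# Constrained Strongly Convex Optimization with Memoryless Gradient Compression: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected methods with compressed gradients observe the objective through a fixed map from gradients to messages. We ask what can be achieved when both this map and the algorithm are chosen optimally. The objective is smooth and strongly convex on $\mathbb R^d$, $d\ge2$, with condition number $\kappa$. The compressor sees only the exact current gradient and sends one of $M$ messages. For the unit ball constraint, queries of norm at most three and accuracy $\varepsilon\le1/\kappa$, we determine the optimal number of queries up to factors polynomial in $d$ and $\log(\kappa/\varepsilon)$. It is $\kappa^{2/(M+1)}$ for compressors with private randomness, and $1+\kappa/M$ for deterministic compressors with $M\ge3$. In particular, the optimal exponent for one random bit per gradient vector is $2/3$. The lower bounds hold for every Borel compressor and every randomized algorithm. They come from a Poisson equation that produces a strongly convex function whose gradient lies almost everywhere in a prescribed set of positive measure. Polytopes behave differently: for a single agent and a fixed polytope, one random bit gives a complexity polylogarithmic in $\kappa/\varepsilon$. With two agents, the exponents of the ball reappear on a cube.

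**Index Terms:** Constrained optimization, gradient compression, oracle complexity, one-bit communication.

## I. Introduction

Many constrained optimization problems are solved by a server that knows the feasible set $C$ but learns about the objective $f$ from a remote agent. When the link has low capacity, the agent compresses each gradient before sending it. A typical scheme is

$$x_{k+1}=P_C\big[x_k-h_k\,\vartheta(\nabla f(x_k))\big],\tag{1}$$

where $P_C$ is the projection onto $C$ and $\vartheta$ is a compressor. This compressor is *memoryless*: its output depends only on the current gradient and possibly on its own random coins.

Xia, Du, Jiang, Poor and Ren [1] studied (1), with momentum and distributed variants, through perturbed sweeping processes. Their convergence results are asymptotic, and they name one-bit signals as a direction for further work. Constraints make compression delicate because the gradient need not vanish at the solution. A compressor therefore cannot simply concentrate its resolution near zero.

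The communication cost of convex optimization has been studied since [2]. In [3], fixed codebooks of descent directions were characterized, and $d+1$ directions were shown to suffice without constraints. Linear convergence was obtained in [4], [5] with compressors that keep a state. Lower bounds for compressing *noisy* gradients were proved in [6], [7]. In [8], one-bit compression with shared randomness was used in projected stochastic gradient descent. If the server may choose which bit of first-order information it receives, cutting-plane methods need only $\tilde O(d^2)$ bits [9], and quadratic lower bounds for feasibility problems were given in [10]. Lower bounds are also known for particular oracles, including gradient signs [11] and gradients with relative error [12].

These results do not determine the limit of the model behind (1). With exact gradients there is no statistical obstruction, and a compressor could encode information in arbitrarily irregular cells. A lower bound must rule out every such encoding. An upper bound must recover fine information from a device that accepts no instructions.

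This article treats both questions for smooth strongly convex objectives, normalized as in Assumption 1. The contributions are as follows.

- On the unit ball, with $d\ge2$, $\varepsilon\le1/\kappa$ and queries of norm at most three, every compressor with $M$ messages requires $\Omega((\kappa/d^3)^{2/(M+1)})$ queries. Every deterministic compressor requires $\Omega(\kappa/(d^3M))$ queries (Theorem 1).
- On every convex body, we attain these orders up to polynomial factors in the dimension and the logarithms of the parameters, using feasible queries only. The deterministic construction needs $M\ge3$ (Theorem 3).
- We show that the geometry of $C$ matters. At small fixed accuracy, a deterministic compressor with fewer messages than $C$ has extreme points requires $\Omega(\kappa)$ queries (Theorem 2). On a fixed polytope, one random bit suffices for polylogarithmic complexity (Theorem 4).
- With two agents, the lower bounds of the ball also hold on a cube, where they are again attained up to the same factors (Corollary 2).

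The results concern the number of queries. The compressors that we construct depend on the problem parameters and rely on exact gradients, so they establish limits and are not proposed as practical designs.

Section II fixes the model. Section III proves the lower bounds, Section IV constructs the schemes, and Section V concludes.

## II. Basic Concepts and Notation

We write $\mathbb B(x,r)$ for a closed Euclidean ball, $|A|$ for Lebesgue measure and $e_i$ for the coordinate vectors. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Assumption 1.** The following conditions hold throughout.

- $d\ge2$, $\kappa\ge2$, $M\ge2$ and $0<\varepsilon\le1/2$.
- The set $C\subset\mathbb R^d$ is compact and convex, with $\mathbb B(0,r)\subseteq C\subseteq\mathbb B(0,1)$ for some $r>0$.
- The objective belongs to the class $\mathcal F_\kappa$ of $1$-strongly convex functions on $\mathbb R^d$ with $\kappa$-Lipschitz gradient and $\|\nabla f(0)\|\le\kappa$.

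The minimizer of $f$ on $C$ is denoted by $x^*$, and
$$n:=\left\lceil\log_2\frac{d\kappa}{r\varepsilon}\right\rceil .$$
For $f\in\mathcal F_\kappa$ we have $\|\nabla f\|\le2\kappa$ on $C$, together with
$$t\le\partial_if(x+te_i)-\partial_if(x)\le\kappa t\qquad(t\ge0),\tag{2}$$
$$\langle\nabla f(y),y-x^*\rangle\ge\|y-x^*\|^2\qquad(y\in C).\tag{3}$$

**Definition 1.** A *compressor* is a Borel map $\vartheta$ from $\mathbb R^d$ to the probability distributions on $M$ messages. A query at $x$ returns a fresh sample from $\vartheta(\nabla f(x))$ and nothing else. The compressor is *deterministic* if all its values are point masses.

Thus $\log_2M$ counts the bits for the whole gradient vector.

**Definition 2.** An *algorithm* makes at most $T$ adaptive, possibly randomized queries in $\mathbb B(0,3)$ and returns a point $\hat x$. It *succeeds* if $\Pr[\|\hat x-x^*\|\le\varepsilon]\ge2/3$ for every $f\in\mathcal F_\kappa$. The least $T$ for which some compressor admits a successful algorithm is $T_{\rm st}$. The same quantity for deterministic compressors is $T_{\rm det}$.

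Both the compressor and the algorithm may depend on $C,d,\kappa,\varepsilon$ and $M$. The query region contains all extrapolated points $x+\lambda(x-x')$ with $x,x'\in C$ and $\lambda\in[0,1]$.

We use three standard facts.

- **Moreau envelope.** Let $h$ be proper, closed and $\mu$-strongly convex. Then $F(x)=\min_y\{h(y)+\frac\kappa2\|x-y\|^2\}$ is $\frac{\mu\kappa}{\mu+\kappa}$-strongly convex with $\kappa$-Lipschitz gradient. The minimizer $y(x)$ is $1$-Lipschitz in $x$. It is characterized by $\kappa(x-y)\in\partial h(y)$, and $\nabla F(x)=\kappa(x-y(x))$.
- **Hellinger distance** [13]. Put $H(P,P')=\|\sqrt P-\sqrt{P'}\|$. The affinity $a=\sum_j\sqrt{P_jP'_j}$ equals $1-H^2/2$, and the total variation distance is at most $\sqrt{1-a^2}$.
- **Grünbaum's inequality** [14]. A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

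## III. From Sets of Positive Measure to Lower Bounds

A deterministic compressor sends one of its messages on at least a $1/M$ fraction of any ball of gradients. We construct an objective whose gradient almost never leaves that set, however irregular the set is.

### A. Results on Gradients with a Prescribed Range

**Lemma 1.** Let $A\subseteq\mathbb B(0,(1-1/d)R)$ be compact, with $|A|\ge p\,|\mathbb B(0,R)|$ for some $p,R>0$. Put $\rho=pR/(8d^2)$. There is an $R$-Lipschitz, $2$-strongly convex function $h$ on $\mathbb B(0,\rho)$ such that $\nabla h(x)\in A$ for almost every $x$.

*Proof.* Let $\phi$ be smooth, with $0\le\phi\le1$ and $\phi=1$ on $A$. Let $w$ be the smooth solution of
$$\Delta w=\phi/2\ \text{ in }\mathbb B(0,R),\qquad w=0\ \text{ on }\partial\mathbb B(0,R).$$
The function $\psi(g)=(R^2-\|g\|^2)/(2d)$ vanishes on the boundary, satisfies $\Delta\psi=-1$, and is at least $R^2/(2d^2)$ on $A$. Green's identity gives
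$$\int(-w)=\int\psi\,\Delta w\ge\frac{R^2|A|}{4d^2}.$$
Hence $\max(-w)\ge pR^2/(4d^2)=2\rho R$. Define the convex, $R$-Lipschitz function
$$h_\phi(x)=\max_{\|g\|\le R}\{\langle x,g\rangle-w(g)\}.$$

Let $\|x\|<\rho$. The maximized expression is smaller than $\rho R$ on the boundary and larger than $\rho R$ at a minimizer of $w$. Every maximizer $g$ is therefore interior, so $\nabla w(g)=x$ and $\nabla^2w(g)\succeq0$. The trace of this matrix is $\phi(g)/2$, whence
$$0\preceq\nabla^2w(g)\preceq\tfrac12\phi(g)I.\tag{4}$$

We draw two conclusions from (4). First, using $g+2z$ as a competitor for small $z$ gives
$$h_\phi(x+z)\ge\langle x+z,g+2z\rangle-w(g+2z)\ge h_\phi(x)+\langle g,z\rangle+\|z\|^2-o(\|z\|^2).$$
Thus $h_\phi-\|\cdot\|^2$ has a nonnegative lower second symmetric derivative along every line, at every point of the open ball of radius $\rho$. A continuous function with this property is convex, by Schwarz's criterion. So $h_\phi$ is $2$-strongly convex on $\mathbb B(0,\rho)$.

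Second, if $\phi(g)=0$, then $\nabla^2w(g)=0$ and $x$ is a critical value of $\nabla w$. Such $x$ form a null set by Sard's theorem. Since $g=\nabla h_\phi(x)$ wherever $h_\phi$ is differentiable, $\nabla h_\phi\in\operatorname{supp}\phi$ almost everywhere in $\mathbb B(0,\rho)$.

Finally, take $\phi_k$ supported within distance $1/k$ of $A$. A subsequence of $h_{\phi_k}-h_{\phi_k}(0)$ converges uniformly on $\mathbb B(0,\rho)$ to an $R$-Lipschitz, $2$-strongly convex function $h$. The gradients converge at every interior point where all these functions are differentiable [15, Theorem 24.5]. Since $A$ is closed, $\nabla h\in A$ almost everywhere. ∎

*Remark.* This is the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate. Strong convexity of $h_\phi$ is the dual form of the $C^{1,1}$ regularity of convex envelopes [16, Chapter 3]. The lemma also yields a Lipschitz map from $A$ onto a ball, which is the subject of a question of Laczkovich; see [17] for the planar theorem of Preiss. We make no priority claim for that consequence.

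Smoothing $h$ creates a small exceptional set. A random translation hides it.

**Lemma 2.** Let $0<R\le\kappa/4$ and $\|g_0\|\le\kappa/2$. Let $A\subseteq\mathbb B(g_0,(1-1/d)R)$ be compact with $|A|\ge p\,|\mathbb B(0,R)|>0$, and suppose that
$$q:=\frac{16d^3}{pR}\le\frac15 .$$
There is a random $f\in\mathcal F_\kappa$ such that:

1. for every realization, $\nabla f(x)\in\operatorname{conv}A$ for all $x\in\mathbb B(0,3)$;
2. for every fixed $x\in\mathbb B(0,3)$, $\Pr[\nabla f(x)\notin A]\le q$.

*Proof.* Apply Lemma 1 to $A'=A-g_0$. Then $q=2d/\rho$, so $\rho\ge10d$. Extend $h$ by $+\infty$ outside $\mathbb B(0,\rho)$, and let $F$ be its Moreau envelope. Since $\kappa\ge2$, $F$ is $1$-strongly convex. Set
$$f(x)=F(x+\xi)+\langle g_0,x\rangle,\qquad \xi\text{ uniform on }\mathbb B(0,\rho-4).$$

Let $\|u\|\le\rho-1$ and $y=y(u)$. The subgradient inequality gives
$$\kappa\|u-y\|^2\le h(u)-h(y)\le R\|u-y\|,$$
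so $\|u-y\|\le1/4$. Thus $y$ is interior to $\mathbb B(0,\rho)$. At interior points $\partial h\subseteq\operatorname{conv}A'$, because $\nabla h\in A'$ almost everywhere. Hence $\nabla F(u)\in\operatorname{conv}A'$. This proves the first assertion and also $\|\nabla f(0)\|\le\kappa$.

Let $E=\{u\in\mathbb B(0,\rho+1):\nabla F(u)\in A'\}$. For almost every $y\in\mathbb B(0,\rho)$, the point $u=y+\nabla h(y)/\kappa$ lies in $E$ and satisfies $y(u)=y$. A $1$-Lipschitz map does not increase volume, so $|E|\ge|\mathbb B(0,\rho)|$. For $\|x\|\le3$ it follows that
$$\Pr[x+\xi\notin E]\le\frac{(\rho+1)^d-\rho^d}{(\rho-4)^d}\le\frac d\rho\,e^{5d/(\rho-4)}\le\frac{2d}\rho,$$
where we used $\rho-4\ge8d$. ∎

### B. Lower Bounds for Arbitrary Compressors

The next lemma is a version of Le Cam's two-point method [13].

**Lemma 3.** Fix a compressor, a distribution $P$ on its messages and $\delta\in[0,1]$. Put $S=\{g:H(\vartheta(g),P)\le\delta\}$. Let $f^0,f^1$ be random members of $\mathcal F_\kappa$ such that:

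- $\Pr[\nabla f^i(x)\notin S]\le q$ for $i=0,1$ and every $x\in\mathbb B(0,3)$;
- their constrained minimizers lie in fixed sets $X_0,X_1$ at distance greater than $2\varepsilon$.

Then every successful algorithm satisfies $Tq+\delta\sqrt T\ge1/6$.

*Proof.* Consider a reference run in which all answers are independent samples from $P$. For some $i$, its output is within $\varepsilon$ of $X_i$ with probability at most $1/2$. Fix this $i$, and call a query $x$ *bad* if $\nabla f^i(x)\notin S$. Let $\mathcal E$ be the event that some query is bad or the output is within $\varepsilon$ of $X_i$. The reference run is independent of $f^i$, so it gives $\mathcal E$ probability at most $1/2+Tq$.

Consider next a modified run that answers bad queries from $P$ and all other queries truthfully. Condition on $f^i$ and on the coins of the algorithm. Given any history, the next answers of the modified and reference runs have affinity at least $1-\delta^2/2$. Their transcripts therefore have affinity at least $(1-\delta^2/2)^T$ and total variation distance at most $\delta\sqrt T$.

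The true and modified runs can be coupled to agree until the first bad query. The true success probability is thus at most the modified probability of $\mathcal E$. Hence $2/3\le1/2+Tq+\delta\sqrt T$. ∎

**Theorem 1.** Let Assumption 1 hold with $C=\mathbb B(0,1)$ and $\varepsilon\le1/\kappa$. Then
$$T_{\rm det}\ge\frac{\kappa}{6144\,d^3M},\qquad T_{\rm st}\ge\frac1{144^2}\Big(\frac\kappa{d^3}\Big)^{2/(M+1)}.$$

*Proof.* At least one query is needed, since both $e_1$ and $-e_1$ occur as minimizers.

*Step 1: two objectives within one class.* Suppose that $\mathbb R^d$ is partitioned into at most $m$ Borel classes and that
$$q:=1024\,d^3m/\kappa\le1/5.\tag{5}$$
Put $R=\kappa/4$, $g_0=(\kappa/2)e_2$, $R'=(1-1/d)R$ and $B=\mathbb B(g_0,R')$. Then $R'\ge\kappa/8$ and $|B|\ge|\mathbb B(0,R)|/4$.

Some class $S_0$ satisfies $|S_0\cap B|\ge|B|/m$. Define $\sigma(g)=g_1/g_2$. Choose $a<b$ so that the conditions $\sigma\le a$, $a<\sigma<b$ and $\sigma\ge b$ divide $S_0\cap B$ into parts of equal volume.

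Let $\omega$ be the $(d-1)$-dimensional volume of a central section of $B$. An inscribed double cone gives $|B|\ge2R'\omega/d$. Since $0<g_2\le3\kappa/4$ on $B$, integration in $g_1$ gives
$$\frac{|B|}{3m}\le|B\cap\{a<\sigma<b\}|\le\frac{3\kappa}4(b-a)\,\omega\le3d(b-a)|B|.$$
Thus $b-a\ge1/(9dm)$.

Choose compact subsets $A_0,A_1$ of the two outer parts, each of volume at least $|B|/(4m)$. Lemma 2 applies with $p=1/(16m)$ and the value of $q$ in (5). It gives random objectives $f^0,f^1$ whose gradient at any fixed query lies outside $S_0$ with probability at most $q$.

On $C$, the gradient of $f^i$ lies in $\operatorname{conv}A_i$ and is nonzero. Hence $x^*=-\nabla f^i(x^*)/\|\nabla f^i(x^*)\|$. The sets $B\cap\{\sigma\le a\}$ and $B\cap\{\sigma\ge b\}$ are convex, so $\sigma(x^*)\le a$ for $i=0$ and $\sigma(x^*)\ge b$ for $i=1$.

Every vector in $B$ makes an angle of at most $\pi/6$ with $e_2$. Any two of these minimizers $x,x'$ therefore satisfy
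$$|\sigma(x)-\sigma(x')|=\frac{|(x_1-x_1')-\sigma(x')(x_2-x_2')|}{|x_2|}\le2\|x-x'\|.$$
The two sets of minimizers are at distance at least $1/(18dm)$. By (5), this exceeds $2/\kappa\ge2\varepsilon$.

*Step 2: deterministic compressors.* Use the $m=M$ preimages of the messages as classes. If (5) holds, Lemma 3 with $\delta=0$ gives $Tq\ge1/6$. If (5) fails, the same inequality follows from $T\ge1$. This is the first bound.

*Step 3: stochastic compressors.* Put $\delta=1/(12\sqrt T)$, and take a maximal $\delta$-separated set of distributions for the distance $H$. Their square roots lie on the unit sphere of $\mathbb R^M$. By comparing volumes, their number is at most
$$\frac{(1+\delta/2)^M-(1-\delta/2)^M}{(\delta/2)^M}\le2M(3/\delta)^{M-1}\le(12/\delta)^{M-1}=:m.$$
Classify $g$ by the first of these distributions within distance $\delta$ of $\vartheta(g)$. If (5) holds, Lemma 3 gives $Tq\ge1/12$. Otherwise this again follows from $T\ge1$. Consequently,
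$$12288\,T\,(144\sqrt T)^{M-1}\ge\kappa/d^3 .$$
Since $12288\le144^2$, we obtain $(144\sqrt T)^{M+1}\ge\kappa/d^3$. ∎

For deterministic compressors, the obstruction occurs whenever there are too few messages to name the extreme points.

**Theorem 2.** Let Assumption 1 hold, and suppose that $C$ has more than $M$ extreme points. There are $c,\varepsilon_0>0$, depending only on $C$ and $M$, such that $T_{\rm det}\ge c\kappa$ whenever $\varepsilon\le\varepsilon_0$.

*Proof.* Exposed points are dense among extreme points [15, Theorem 18.6]. Hence there are distinct $v_0,\dots,v_M\in C$ and unit vectors $u_i$ such that $v_i$ is the only minimizer of $\langle u_i,\cdot\rangle$ on $C$. Let $\varepsilon_0$ be one fifth of the least distance between the $v_i$. By compactness, there is $\gamma\in(0,1/2]$ such that, for $\|u-u_i\|\le\gamma$, all minimizers of $\langle u,\cdot\rangle$ on $C$ lie in $\mathbb B(v_i,\varepsilon_0)$.

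Put $R=\gamma\kappa/2$ and $p=1/(16M)$. Each ball $\mathbb B(\kappa u_i/2,(1-1/d)R)$ contains a compact set of volume at least $p|\mathbb B(0,R)|$ on which the message is constant. Two of these $M+1$ sets have the same message.

Let $q=512d^3M/(\gamma\kappa)$. If $q\le1/5$, apply Lemma 2 to those two sets. Since $x^*$ minimizes $\langle\nabla f(x^*),\cdot\rangle$ on $C$, the resulting minimizers lie in two different balls $\mathbb B(v_i,\varepsilon_0)$. Lemma 3 gives $T\ge1/(6q)$. If $q>1/5$, this follows from $T\ge1$. ∎

## IV. Schemes for Constrained Optimization

We now attain the lower bounds. By (2), the server can move one coordinate of the gradient monotonically. The compressor uses that coordinate to decide which digit of the gradient to report. All queries in this section lie in $C$. Fix
$$\eta=\frac{\varepsilon^2}4,\qquad\beta=\frac\eta{4d},\qquad\alpha=\frac\beta{8\kappa}.$$

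### A. Schemes with Approximate Cuts

A *cut* at $x\in C$ is a pair $(y,\hat g)\in C\times\mathbb R^d$ with
$$\|\hat g-\nabla f(y)\|\le\eta,\qquad\langle\nabla f(y),y-x\rangle\le\eta.\tag{6}$$
Algorithm 1 is the center-of-gravity method. Its output rule is an accuracy certificate in the sense of [18], so it needs no function values.

> **Algorithm 1: Cutting planes from compressed gradients.**
>
> **Setup:** Put $C_1=C$ and $k_*=\lceil3d\ln(6\kappa/\eta)\rceil$.
>
> **Steps:** For $k=1,\dots,k_*$:
> 1. Obtain a cut $(y_k,\hat g_k)$ at the centroid $x_k$ of $C_k$.
> 2. If $\hat g_k=0$, leave the loop. Otherwise put $C_{k+1}=\{z\in C_k:\langle\hat g_k,z-x_k\rangle\le0\}$.
>
> **Output:** Choose a probability vector $\lambda$ minimizing $\max_{z\in C}\sum_k\lambda_k\langle\hat g_k,x_k-z\rangle$. Return $\hat x=\sum_k\lambda_ky_k$.

**Lemma 4.** Algorithm 1 uses $O(dn)$ cuts and returns a point with $\|\hat x-x^*\|\le\varepsilon$.

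*Proof.* We claim that $\min_k\langle\hat g_k,x_k-z\rangle\le\eta$ for every $z\in C$. This is clear if some $\hat g_k$ is zero. Otherwise, suppose it fails at $z$. Since $\|\hat g_k\|\le3\kappa$, the set $z+\frac\eta{6\kappa}(C-z)$ survives all cuts. Grünbaum's inequality gives $(\eta/6\kappa)^d\le(1-1/e)^{k_*}$, contrary to the choice of $k_*$.

By the minimax theorem, the chosen weights satisfy $\sum_k\lambda_k\langle\hat g_k,x_k-x^*\rangle\le\eta$. By (3) and (6),
$$\langle\hat g_k,x_k-x^*\rangle\ge\|y_k-x^*\|^2-3\eta.$$
Convexity now yields $\|\hat x-x^*\|^2\le4\eta=\varepsilon^2$. ∎

For $\|g\|\le2\kappa$, encode each integer $\lfloor g_i/\beta\rfloor$ by a Gray code, in which consecutive integers differ in exactly one bit. Concatenation gives bits $b_0(g),\dots,b_{L-1}(g)$, where $L=O(dn)$. For larger $g$, set these bits to zero. Put
$$\tau=\frac{\alpha r}{24dL},\qquad U_x=\mathbb B\big((1-\alpha)x,\alpha r\big)\subseteq C\quad(x\in C).$$
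A *reading* at $x$ consists of the values $b_j(\nabla f(z_j))$, $0\le j<L$, at arbitrary points $z_j\in U_x$.

**Lemma 5.** A reading at $x$ determines $\hat g$ with $\|\hat g-\nabla f(x)\|\le\eta$. In particular, $(x,\hat g)$ is a cut at $x$.

*Proof.* Gradients on $U_x$ are within $2\kappa\alpha=\beta/4$ of $\nabla f(x)$. Each index $\lfloor g_i/\beta\rfloor$ therefore takes at most two consecutive values there. Any bitwise mixture of their codewords is one of those codewords. Decoding and multiplying by $\beta$ gives an error of at most $2\beta$ in each coordinate. ∎

### B. Schemes with Optimal Compressors

**Theorem 3.** Under Assumption 1,
$$T_{\rm st}\le(dn)^{O(1)}\kappa^{2/(M+1)}.$$
If $M\ge3$, then also
$$T_{\rm det}=O\big(d^3n^3(1+\kappa/M)\big).$$
Both bounds are attained with feasible queries, and the second with a deterministic algorithm.

*Proof.* By Lemmas 4 and 5, it suffices to produce $O(dn)$ readings. Fix $x\in C$. We query points $z(t)=(1-\alpha)x+te_1$ with $0\le t\le24L\tau$, all of which lie in $U_x$. Call $J(g)=\lfloor g_1/\tau\rfloor$ the *layer* of $g$. By (2), the layer of $\nabla f(z(t))$ is nondecreasing in $t$.

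*Step 1: labels and phases.* For an integer $m\ge1$, define
$$\operatorname{label}(g)=\big(J\bmod3mL,\ b_{J\bmod L}(g)\big),\qquad\operatorname{phase}(g)=\Big\lfloor\frac J{mL}\Big\rfloor\bmod3 .$$
There are $6mL$ labels, with $2mL$ in each phase. We claim that a reading requires at most $\lceil\kappa/m\rceil+1$ phases and $O(Ln)$ labels.

Scan $[0,L\tau]$ in $\lceil\kappa/m\rceil$ equal steps, observing only phases. By (2), the integer $\lfloor J/(mL)\rfloor$ increases by zero or one at each step, so every increase is detected. Stop at the second increase, or at the end of the interval if there is no second increase.

Let $J_0$ be the initial layer. In either case the final layer is at least $J_0+L$ and less than $J_0+3mL$. On the scanned interval, a label therefore determines $J-J_0$. Each of the layers $J_0+1,\dots,J_0+L-1$ is crossed completely and occupies an interval of length at least $\tau/\kappa$. Bisection finds a point in it with $O(\log(L\kappa))=O(n)$ labels. Together with the label at $t=0$, these points supply all $L$ bits.

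*Step 2: deterministic compression with $M\ge6L$.* Take $m=\lfloor M/(6L)\rfloor$ and send the label. A reading costs $O(L\kappa/M+Ln)$ queries.

*Step 3: deterministic compression with $3\le M<6L$.* Form the word
$$W(g)=(1,1,0,b_0(g),0,b_1(g),0,\dots,b_{L-1}(g),0)$$
of length $2L+3$. In odd layers, send the symbol $2$. In layer $2i$, send entry $i\bmod(2L+3)$ of $W(g)$.

Scan $[0,24L\tau]$ in steps of length at most $\tau/\kappa$. No layer is skipped, and at least $12L\ge2(2L+3)$ even layers are visited. The symbol $2$ separates them, so the server can keep one bit from each. In the resulting sequence, two consecutive ones occur exactly at the start of a word. The server thus locates a complete word and obtains a reading. The cost is $O(L\kappa)=O(L^2\kappa/M)$. Steps 2 and 3 prove the deterministic bound.

*Step 4: stochastic compression.* We may assume $M\le n$: otherwise use only $n$ messages and note that $\kappa^{2/(n+1)}\le4$. Choose
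$$m=\big\lceil\kappa^{(M-1)/(M+1)}\big\rceil,\qquad K=\big\lceil(2mL)^{1/(M-1)}\big\rceil=O\big(L\kappa^{1/(M+1)}\big).$$
Represent each label injectively by its phase $c\in\{0,1,2\}$ and a vector $a\in\{0,\dots,K-1\}^{M-1}$. The compressor samples from
$$P_1=\frac c3+\frac{a_1}{6MK},\qquad P_i=\frac{a_i}{6MK}\ \ (1<i<M),\qquad P_M=1-\sum_{i<M}P_i .$$

Estimating $P_1$ within $1/12$ determines the phase. Estimating all $P_i$ within $1/(13MK)$ determines the label. The whole algorithm needs at most $2^{O(n)}$ phases and labels. By Hoeffding's inequality and a union bound, all are correct with probability at least $2/3$ if each phase query is repeated $O(n)$ times and each label query $O(M^2K^2n)$ times. A reading then costs
$$O\big(n\kappa/m+Ln^2M^2K^2\big)\le(dn)^{O(1)}\kappa^{2/(M+1)}.\qquad∎$$

Theorems 1 and 3 together give the main result.

**Corollary 1.** Let Assumption 1 hold with $C=\mathbb B(0,1)$ and $\varepsilon\le1/\kappa$. Up to factors polynomial in $d$ and $\log(\kappa/\varepsilon)$, uniformly in $M$,
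$$T_{\rm st}\asymp\kappa^{2/(M+1)}\quad(M\ge2),\qquad T_{\rm det}\asymp1+\kappa/M\quad(M\ge3).$$

*Remark.* Fix $d$ and take $\varepsilon=1/\kappa$. A random bit gives exponent $2/3$, so it cannot match the exponent $1/2$ of accelerated projected methods with exact gradients. Three random messages match that exponent. No deterministic alphabet of fixed size improves on exponent $1$. The number of bits needed for polylogarithmic complexity is $(1+o(1))\log_2\kappa$ for deterministic compressors and $(1+o(1))\log_2\log_2\kappa$ for stochastic ones.

*Remark.* Stochastic rounding on a fixed grid, as in the experiments of [1], cannot give the polylogarithmic dependence on $1/\varepsilon$ in Theorem 3. Take $\frac12\|x-a\|^2$ and $\frac12\|x-a'\|^2$ with $\|a\|=\|a'\|=2$ and $\|a-a'\|=6\varepsilon$. Their minimizers on the ball are $3\varepsilon$ apart. For a fixed grid and dimension, their message distributions differ by $O(\varepsilon)$ in total variation at every query. Thus $\Omega(1/\varepsilon)$ queries are needed.

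### C. Schemes for Polytopes

The power of $\kappa$ in Theorem 3 pays for finding a change in the message. On a polytope, bisection toward a Frank–Wolfe vertex either finds such a change or solves the problem.

**Theorem 4.** Let Assumption 1 hold, and let $C$ be a polytope with $V$ vertices. With feasible queries:

1. $T_{\rm det}=O(d^3n^3)$ whenever $M\ge V+2dL$, where $2dL=O(d^2n)$;
2. $T_{\rm st}\le V^2(dn)^{O(1)}$ for every $M\ge2$.

*Proof.* Call coordinate $i$ *active* at $g$ if $g_i\bmod\beta\in[0,L\tau)$. If some coordinate is active, let $i$ be the smallest one, put $j=\lfloor(g_i\bmod\beta)/\tau\rfloor$, and send $(i,j,b_j(g))$. Otherwise put $\bar g=\beta\lfloor g/\beta\rfloor$, and send a vertex minimizing $\langle\bar g,\cdot\rangle$ on $C$, with ties broken in a fixed order. This uses $V+2dL$ messages. To *probe* $z\in C$ means to query $(1-\alpha)z$.

*Step 1: a triple yields a reading.* Suppose that the probe at $z$ returns a triple with first entry $i$. Put $z'=(1-\alpha)z$. Along $z'+te_i$, $|t|\le L\tau$, the coordinate $g_i$ crosses the whole active interval by (2). It meets no other active interval, because $\kappa L\tau<\beta/4$.

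Use bisection on this segment to find each of the $L$ values of $j$. A triple with first entry $i$ reports the position within the active interval. A vertex, or a triple with a larger first entry, shows that $g_i$ is outside it, on the side given by the sign of $t$. If a triple with a smaller first entry appears, restart from that query point with the new index.

At most $d$ segments are used. The total displacement is at most $dL\tau\le\alpha r$, so all queries lie in $U_z$. We obtain a reading at $z$ with $O(dLn)$ queries.

*Step 2: a cut at any point.* Probe $x$. If the answer is a triple, apply Step 1 and Lemma 5. Otherwise the answer is a vertex $v$, and we probe $v$.

If the answer is again $v$, then $v$ minimizes a linear function whose gradient is within $\eta/2$ of $\nabla f(v)$. By (3), $\|v-x^*\|^2\le\eta$, and the algorithm returns $v$.

In the remaining case, bisect $[x,v]$. Keep one endpoint $z^-$ whose answer is $v$ and one endpoint $z^+$ whose answer is not $v$. After $O(n)$ probes, $\|z^+-z^-\|\le\tau/\kappa$. The probed gradients $g^\pm$ then differ by at most $\tau$. If neither had an active coordinate, they would have the same rounding and produce the same vertex. Hence the answer at $z^+$ is a triple.

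Step 1 and Lemma 5 give $\hat g$ within $\eta$ of $\nabla f(z^+)$. The vector $z^+-x$ is a nonnegative multiple of $v-x$, so $\langle\overline{g^-},z^+-x\rangle\le0$. Moreover,
$$\|\overline{g^-}-\nabla f(z^+)\|\le\beta\sqrt d+\kappa\alpha+\tau\le\eta/2.$$
Thus $(z^+,\hat g)$ is a cut at $x$. Lemma 4 proves the first assertion.

For the second, number the messages $1,\dots,\Lambda$, where $\Lambda=V+2dL$. Replace message $s$ by a random bit with mean $s/\Lambda$. Repeating each query $O(\Lambda^2n)$ times recovers all messages with probability at least $2/3$. ∎

**Example 1: Simplices and the $\ell_1$ ball.** Here $V\le2d$. One random bit per gradient gives a query complexity polynomial in $d$ and $n$. By Theorem 1, this is impossible on the Euclidean ball, even in the plane.

**Example 2: The cube.** A deterministic compressor with fewer than $2^d$ messages needs $\Omega_d(\kappa)$ queries at small accuracy. With $2^d+O(d^2n)$ messages, $O(d^3n^3)$ queries suffice.

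### D. Distributed Schemes

Consider the server model of [1], with $f=\frac1N\sum_{i=1}^Nf_i$, and assume that each $f_i\in\mathcal F_\kappa$. In each round the server broadcasts a point in $\mathbb B(0,3)$. Every agent answers through its own compressor with $M$ messages.

**Corollary 2.** The upper bounds of Theorem 3 hold for the number of rounds after multiplication by $N$ and replacement of $n$ by $n+\lceil\log_2N\rceil$. For $N=2$, both lower bounds of Theorem 1 hold on $C=[-d^{-1/2},d^{-1/2}]^d$ whenever $\varepsilon<d^{-1/2}$.

*Proof.* For the upper bounds, obtain a reading from each agent in turn and average the estimates.

For the lower bounds, repeat the proof of Theorem 1 for the first agent, with $g_0=0$ and $\sigma(g)=g_1$. The volume estimate becomes $|B|/(3m)\le(b-a)\omega$. Under (5), it gives $b-a\ge\kappa/(12dm)>2$. Give the second agent the fixed function
$$f_2(x)=\tfrac12\|x\|^2-\tfrac{a+b}2x_1,$$
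which belongs to $\mathcal F_\kappa$. Then $\partial_1(f_1+f_2)$ is negative throughout $C$ for one family of objectives and positive for the other. Their minimizers have $x_1^*=d^{-1/2}$ and $x_1^*=-d^{-1/2}$, respectively.

The second agent is the same in both families and can be simulated by the server. The proof of Lemma 3 and Steps 2 and 3 of Theorem 1 therefore apply without change. ∎

## V. Conclusion

For smooth strongly convex minimization over the ball, with bounded queries and accuracy $\varepsilon\le1/\kappa$, we have determined the best condition-number exponent available from memoryless compression. With a fixed number $M$ of messages, it is $2/(M+1)$ with private randomness, and $1$ without randomness when $M\ge3$. For a single agent on a fixed polytope, one random bit removes the power of the condition number altogether.

Three questions remain open. For a deterministic compressor with exactly two messages, we have the lower bound but no matching scheme. The lower bounds do not cover queries arbitrarily far from the feasible set. Finally, we have not determined the optimal powers of $d$ and $\log(1/\varepsilon)$.
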